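\documentclass[12pt,a4paper]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,indentfirst}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{dfn}{Definition}[section]
\newtheorem{exm}{Example}[section]

\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\D}{\mathcal D}

\begin{document}

\title{\textbf{A direct proof of the robust extrapolation theorem for
stochastic sequences with stationary increments}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract.}
The functional $A\xi=\sum_{k\ge0}a(k)\xi(k)$ of a sequence with stationary
$n$th increments is to be estimated from the values $\xi(m)$, $m\le-1$. Luz and
Moklyachuk found the optimal linear estimate for a known spectral density, and
described the least favorable densities and minimax estimates for four classes of
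densities. A short self-contained proof of these results is given. It consists of
an approximation lemma, a Pythagorean identity and a pointwise inequality, and it
uses neither subdifferentials nor an eigenvalue problem. It shows that every
solution of the equation attached to a class yields a saddle point, and that the
resulting estimate is defined for all densities of the class. In addition,
solutions are shown to exist in three of the classes; in the fourth they may fail
to exist.

\medskip
\noindent\textbf{Keywords:} Stationary increments; Extrapolation; Minimax-robust
estimate; Least favorable spectral density; Outer function.

\medskip
\noindent\textbf{Mathematics Subject Classification:} Primary: 60G10, 60G25,
60G35. Secondary: 62M20, 93E10.

\section{Introduction}

The spectral theory of processes with stationary $n$th increments goes back to
Yaglom (1955); see also Yaglom (1987). Differencing reduces their extrapolation to
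the stationary problem of Kolmogorov (1992) and Wiener (1966). If the spectral
density is known, that problem is solved by factoring the density and passing to
white noise, as in Bode and Shannon (1950) or Whittle (1963).

If the density is only known to lie in a class, one minimizes the largest error
over the class. Grenander (1957) treated this problem as a game under a bound on
the variance. Hosoya (1978) carried the approach of Huber (1964) over to one-step
prediction with a contaminated spectrum. Vastola and Poor (1984) and Verd\'u and
Poor (1984) reduced general minimax problems, under regularity conditions, to the
search for a least favorable element. Franke and Poor (1984) and Franke (1985)
characterized least favorable densities by convex analysis. Surveys are given by
Kassam and Poor (1985) and Moklyachuk (2015).

Luz and Moklyachuk (2013), cited below as LM, studied the functionals
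\[
A\xi=\sum_{k=0}^{\infty}a(k)\xi(k),\qquad A_N\xi=\sum_{k=0}^{N}a(k)\xi(k)
\]
of a sequence with stationary increments. Their main result has two parts:
formulas for the optimal estimate and its error (LM, Theorems 3.1--3.3), and a
description of the least favorable densities in four classes (LM, Theorems
5.1--8.2). The first part is derived from the Wold representation and the
projection conditions. The second is derived, class by class, from a
subdifferential inclusion, an auxiliary eigenvalue problem and a comparison of two
maxima. The saddle point argument there assumes that the candidate estimate is
defined for every density of the class. The minimax method has since been applied
to more general models, for instance by Luz and Moklyachuk (2020) and Masyutka and
Moklyachuk (2026).

In this article both parts are proved directly. The first is identity
\eqref{pyth}, and the second comes from integrating inequality \eqref{key}.
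Lemma \ref{approx} shows that the estimates involved can be formed from the
observations; it replaces both the Wold theory and the assumption just mentioned.
The proof is complete at the end of Section 5. One side clause of LM, on the order
of a moving average, needs a correction, which is made in Remark \ref{order}.
Section 6 is a supplement on necessity and existence.

The separate tools are classical. Section 3 is the white noise argument in
spectral form, and only its bookkeeping is shortened here. Lemma \ref{approx}
could be deduced from the theorems of Beurling and Smirnov (see Duren (1970)); we
prove it by the standard truncation with outer functions. Inequality \eqref{key}
is of Neyman--Pearson type, and checking a saddle point directly is the approach
of Huber and Hosoya. The simplification is that these tools alone settle all four
classes, for a general functional and with no regularity hypothesis on the class.

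\section{Stationary increment sequences. Canonical factorization}

We write $z=e^{-i\lambda}$,
$\av{F}=\frac1{2\pi}\int_{-\pi}^{\pi}F(\lambda)\,d\lambda$ and
$\|F\|^2=\av{|F|^2}$. Relations between functions hold almost everywhere. A
density is a nonnegative integrable function. Fix integers $n,\mu\ge1$ and put
\[
\chi(\lambda)=\frac{(1-e^{-i\lambda\mu})^n}{(i\lambda)^n},\qquad g=|\chi|^2 .
\]
The function $g$ is bounded and $\ln g$ is integrable.

\begin{dfn}
A sequence $\xi(m)$, $m\in\mathbb Z$, has (centered) stationary $n$th increments
with spectral density $f$ if
\[
\xi^{(n)}(m,\mu):=\sum_{l=0}^n(-1)^l\binom nl\xi(m-l\mu)
=\int_{-\pi}^{\pi}e^{i\lambda m}\chi(\lambda)\,dZ(\lambda),
\]
where $Z$ is a centered orthogonal stochastic measure with
$\mathsf E|dZ|^2=f\,d\lambda/2\pi$.
\end{dfn}

Let $H^2$ be the space of series $\sum_{k\ge0}c_kz^k$ with square summable
coefficients, and let $H^2_0=zH^2$. Polynomials in $z$ without constant term are
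called \emph{past polynomials}. If $\kappa\ge0$ and $\ln\kappa$ is integrable,
the \emph{outer function} with modulus $\kappa$ is
\[
O(\zeta)=\exp\av{\frac{z+\zeta}{z-\zeta}\,\ln\kappa},\qquad |\zeta|<1 .
\]
Its multiples by constants of modulus one are also called outer. Products and
quotients of outer functions are evidently outer. We use the basic properties of
this formula (Duren (1970), Chapter 2): the boundary values satisfy
$|O(z)|=\kappa$; if $\kappa\in L_2$ then $O\in H^2$; and if $\kappa$ is bounded
then $O$ is bounded in the disk.

\begin{dfn}
A density $f$ is regular if $\ln f$ is integrable. Its canonical factor is an outer
function $\Phi=\sum_{k\ge0}\varphi(k)z^k$ with $|\Phi|^2=f$.
\end{dfn}

A factor that is analytic and free of zeros on the closed disk, as in formula (12)
of LM, is a special case. We denote by $w=\sum_{k\ge0}w_kz^k$ the outer function
with modulus $|\chi|$.

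Let $G\in H^2_0$, let $\Psi$ be outer, and suppose that $h=G/\Psi$ belongs to
$L_2(p)$ for some density $p$. We approximate $h$ by past polynomials. For
$k=1,2,\dots$ let $Q_k$ be the outer function with $Q_k(0)>0$ and modulus
\[
|Q_k|=\min\{1,\ k|\Psi|/(1+|G|)\}.
\]
The outer function $Q_k/\Psi$ has modulus at most $k/(1+|G|)$, so
$Q_kh=G\cdot Q_k/\Psi$ is a bounded element of $H^2_0$. Its Fej\'er means are past
polynomials. They converge to it boundedly almost everywhere, and hence in
$L_2(p)$. Next, $\ln Q_k(0)=\av{\ln|Q_k|}\to0$ by monotone convergence, so
$\|1-Q_k\|^2\le2-2Q_k(0)\to0$. Along a subsequence $Q_k\to1$ almost everywhere,
and then $Q_kh\to h$ in $L_2(p)$ because $|Q_k|\le1$. This proves the following
lemma.

\begin{lem}\label{approx}
Let $G\in H^2_0$, let $\Psi$ be outer and let $p$ be any density. If
$G/\Psi\in L_2(p)$, then $G/\Psi$ is a limit of past polynomials in $L_2(p)$.
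\end{lem}

\section{Extrapolation of linear functionals with a known density}

Put $\Lambda(x)=(1-x^\mu)^n$ and $1/\Lambda(x)=\sum_{l\ge0}d_\mu(l)x^l$. We assume
that the series
\[
b(k)=\sum_{l\ge0}d_\mu(l)a(k+l),\qquad k\ge0,
\]
converge and that $\sum_k|b(k)|<\infty$. This is the first of the two conditions
(17) of LM; the second is not needed. Let $S$ be the shift $(Sx)_k=x_{k+1}$. Then
$\Lambda(S)b=a$. The operator $\Lambda(S)$ is injective on $\ell_2$, which contains
no nonzero periodic sequence. Its inverse, defined on its range, is denoted by
$D^\mu$, so that $b=D^\mu a$.

Set $b(k)=0$ for $k<0$. The coefficient of $\xi(k)$ in
$B\xi=\sum_{j\ge0}b(j)\xi^{(n)}(j,\mu)$ is $\sum_l(-1)^l\binom nl b(k+l\mu)$. For
$k\ge0$ it equals $a(k)$, and for $k<0$ we call it $v_\mu(k)$. Thus
\begin{equation}\label{parts}
A\xi=B\xi-V\xi,\qquad V\xi=\sum_{k=-\mu n}^{-1}v_\mu(k)\xi(k).
\end{equation}
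The series $B\xi$ converges in mean square. When infinitely many $a(k)$ are
nonzero, \eqref{parts} gives $A\xi$ its meaning; see also Remark \ref{abel}.

The term $V\xi$ is observed. As in LM, a linear estimate of $A\xi$ is $-V\xi$ plus
an element of the closed span of the observed increments. It therefore has the
form
\begin{equation}\label{est}
\hat A\xi=-V\xi+\int_{-\pi}^{\pi}h\chi\,dZ,\qquad h\in L^-(f),
\end{equation}
where $L^-(f)$ is the closure of the past polynomials in $L_2(gf)$. The function
$h$ is the spectral characteristic of the estimate. In terms of the bounded
function $B=\sum_{k\ge0}b(k)z^{-k}$, the mean square error is
\[
\Delta(h;f)=\av{|B-h|^2gf}.
\]
Let $\Delta(f)$ be its minimum over $L^-(f)$. This is also its infimum over past
polynomials, so $\Delta(f)$ is nondecreasing in $f$.

Let $f=|\Phi|^2$ with any $\Phi=\sum_k\varphi(k)z^k\in H^2$, and put
$\Phi_\mu=w\Phi=\sum_k\varphi_\mu(k)z^k$. Then $gf=|\Phi_\mu|^2$ and
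$\varphi_\mu=W^\mu\varphi$, where $W^\mu$ is convolution with $(w_k)$. Split the
Fourier series of $B\Phi_\mu$ as
\begin{equation}\label{split}
B\Phi_\mu=r+G,\qquad G\in H^2_0,\qquad r=\sum_{j\ge0}r_jz^{-j},\qquad
r_j=\sum_{m\ge0}b(j+m)\varphi_\mu(m).
\end{equation}
Applying $\Lambda(S)$ to the sequence $(r_j)\in\ell_2$ replaces $b$ by $a$ in the
last sum. Hence, with the matrix $\mathbf A=(a(j+m))_{j,m\ge0}$,
\[
(r_j)_{j\ge0}=D^\mu\mathbf A\varphi_\mu=\Gamma\varphi,\qquad
\Gamma:=D^\mu\mathbf AW^\mu .
\]
Multiplication by $\Phi_\mu$ is an isometry of $L_2(gf)$ into $L_2$ which takes
past polynomials into $H^2_0$. So for $h\in L^-(f)$ the function $G-h\Phi_\mu$
lies in $H^2_0$ and is orthogonal to $r$. Therefore
\begin{equation}\label{pyth}
\Delta(h;f)=\|r+G-h\Phi_\mu\|^2=\|\Gamma\varphi\|^2+\|G-h\Phi_\mu\|^2 .
\end{equation}
If $\Phi$ is outer, then $G/\Phi_\mu\in L^-(f)$ by Lemma \ref{approx}, and the last
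term vanishes for this $h$ only. We have proved the first part of the result.

\begin{thm}\label{known}
Let $f$ be regular with canonical factor $\Phi$. The optimal linear estimate of
$A\xi$ is unique. It is given by \eqref{est} with the spectral characteristic
\begin{equation}\label{char}
h_f=B-\frac{r}{\Phi_\mu}
=\sum_{k\ge0}(D^\mu a)_ke^{i\lambda k}
-\frac{\sum_{j\ge0}(D^\mu\mathbf A\varphi_\mu)_je^{i\lambda j}}
{\Phi_\mu(e^{-i\lambda})},
\end{equation}
and its error is $\Delta(f)=\|r\|^2=\|D^\mu\mathbf A\varphi_\mu\|^2$. The optimal
estimate of $B\xi$ has the same characteristic and the same error.
\end{thm}

The functional $A_N\xi$ is the case $a(k)=0$ for $k>N$. Then $b(k)=r_k=0$ for
$k>N$, and all matrices reduce to their corners of order $N+1$. So Theorem
\ref{known} contains Theorems 3.1--3.3 of LM, and $A_N\xi$ needs no separate
treatment below. The next two remarks only interpret the formulas.

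\begin{rem}\label{wold}\rm
The variables $\eta(m)=\int e^{i\lambda m}\Phi_\mu^{-1}\chi\,dZ$ are orthonormal,
and $\xi^{(n)}(m,\mu)=\sum_{k\ge0}\varphi_\mu(k)\eta(m-k)$. By Lemma \ref{approx}
with $G=z$ and stationarity, $\eta(m)$ lies in the closed span of the increments up
to time $m$. Thus $\varphi_\mu(k)$ are the canonical moving average coefficients
used in LM.
\end{rem}

\begin{rem}\label{abel}\rm
The values assigned above to $A\xi$ and $D^\mu\mathbf A\varphi_\mu$ are the Abel
sums of the corresponding series, and hence their ordinary sums whenever these
exist. Indeed, let $K_t(x)=\Lambda(x)/\Lambda(tx)$, $0<t<1$. The moduli of its
Taylor coefficients sum to at most $2^n$, and $K_t\to1$ coefficientwise as
$t\uparrow1$. Put $Y(x)=\Lambda(x)\sum_{k\ge0}\xi(k)x^k$, and write $[\,\cdot\,]_k$
for the coefficient of $x^k$. For $k\ge\mu n$ the coefficients
$[Y]_k=\xi^{(n)}(k,\mu)$ are bounded in mean square. Since $b\in\ell_1$, dominated
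convergence gives
\[
\sum_ka(k)t^k\xi(k)=\sum_kb(k)[K_t(x)Y(tx)]_k\ \longrightarrow\
\sum_kb(k)[Y]_k=B\xi-V\xi
\]
in mean square (in probability, if the initial values have no second moments).
Likewise $\sum_ld_\mu(l)t^l(\mathbf A\varphi_\mu)_{j+l}=\sum_l[K_t]_l\,r_{j+l}\to
r_j$, because $r_k\to0$.
\end{rem}

\section{Minimax-robust extrapolation}

Suppose now that the density is only known to belong to a class $\D$.

\begin{dfn}
A density $f^0\in\D$ is least favorable if $\Delta(f^0)=\max_{f\in\D}\Delta(f)$.
A characteristic $h^0$ is minimax-robust if it belongs to
$H_\D=\bigcap_{f\in\D}L^-(f)$ and minimizes $\sup_{f\in\D}\Delta(h;f)$ over
$h\in H_\D$.
\end{dfn}

Let $f^0\in\D$ be regular. From now on $r$ is the function \eqref{split} built from
the canonical factor of $f^0$, and
\[
h^0=h_{f^0},\qquad q=|B-h^0|^2g=|r|^2/f^0 .
\]
Thus $\Delta(h^0;f)=\av{qf}$. Suppose that
\begin{equation}\label{crit}
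\av{qf}\le\av{qf^0}=\|r\|^2\qquad\text{for all }f\in\D .
\end{equation}
Since $B$ is bounded, $h^0=G/\Phi_\mu$ then belongs to $L_2(gf)$ for every
$f\in\D$, regular or not. Lemma \ref{approx} gives $h^0\in H_\D$. Consequently, for
all $f\in\D$ and $h\in H_\D$,
\[
\Delta(f)\le\Delta(h^0;f)\le\Delta(h^0;f^0)=\Delta(f^0)\le\Delta(h;f^0).
\]
These inequalities prove the following lemma.

\begin{lem}\label{saddle}
If a regular density $f^0\in\D$ satisfies \eqref{crit}, then $(h^0,f^0)$ is a
saddle point of $\Delta(h;f)$ on $H_\D\times\D$. In particular, $f^0$ is least
favorable and $h^0$ is minimax-robust.
\end{lem}

\section{Least favorable spectral densities in the classes $\D_0$, $\D_M$,
$\D_v^u$ and $\D_\varepsilon$}

Let $v$ be a density and let $v\le u\le\infty$. The four classes are
\begin{align*}
\D_0&=\{f:\av f\le P_0\}, &
\D_M&=\{f:\av{f\cos m\lambda}=\rho_m,\ 0\le m\le M\},\\
\D_v^u&=\{f:v\le f\le u,\ \av f\le P_0\}, &
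\D_\varepsilon&=\{f:\av{|f-v|}\le\varepsilon\}.
\end{align*}
Their equations, numbered (44), (52), (54) and (56) in LM, are
\begin{align}
\D_0:\quad&f^0=c^2|r|^2, &&\av{f^0}=P_0;\label{e0}\\
\D_M:\quad&f^0T=|r|^2, &&f^0\in\D_M;\label{eM}\\
\D_v^u:\quad&f^0=\max\{v,\min\{u,c^2|r|^2\}\}, &&\av{f^0}=P_0;\label{eu}\\
\D_\varepsilon:\quad&f^0=\max\{v,c^2|r|^2\},
&&\av{f^0}=P_1:=\av v+\varepsilon.\label{ee}
\end{align}
Here $c>0$ is a constant and $T=\sum_{m=0}^Mt_m\cos m\lambda$ is a cosine
polynomial, which LM write as a squared modulus. (The value $c=0$ is possible only
if the class consists of one density, and then there is nothing to prove.) A
solution of each equation lies in its class. We check \eqref{crit} for a regular
solution $f^0$.

\emph{The classes $\D_v^u$ and $\D_0$.} Let $f\in\D_v^u$. By \eqref{eu}, we have
$f^0=u\ge f$ where $c^2q>1$, and $f^0=v\le f$ where $c^2q<1$. Hence
$(c^2q-1)(f-f^0)\le0$, that is,
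\begin{equation}\label{key}
qf\le|r|^2+c^{-2}(f-f^0).
\end{equation}
Since $\av f\le P_0=\av{f^0}$, integration gives \eqref{crit}. The class $\D_0$ is
the case $v=0$, $u=\infty$.

\emph{The class $\D_\varepsilon$.} If $f\in\D_\varepsilon$, then
$\tilde f=\max\{f,v\}$ has mean at most $P_1$. The preceding case, with $u=\infty$
and $P_1$ in place of $P_0$, gives
$\av{qf}\le\langle q\tilde f\rangle\le\av{qf^0}$.

\emph{The class $\D_M$.} Here $q=T$, so $\av{qf}=\sum_mt_m\rho_m$ is the same for
all $f\in\D_M$.

Lemma \ref{saddle} now gives the second part of the result.

\begin{thm}\label{main}
Let $\D$ be one of the classes $\D_0$, $\D_M$, $\D_v^u$, $\D_\varepsilon$. Every
regular solution $f^0$ of the corresponding equation \eqref{e0}--\eqref{ee} is
least favorable in $\D$ for the estimation of $A\xi$. The characteristic $h_{f^0}$
given by \eqref{char} belongs to $H_\D$ and is minimax-robust. The minimax error is
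$\|D^\mu\mathbf AW^\mu\varphi^0\|^2$, where $\varphi^0$ is the coefficient sequence
of the canonical factor of $f^0$.
\end{thm}

In LM the conclusion is stated as two alternatives. Let $P$ be the mean of $f^0$
prescribed in \eqref{e0}--\eqref{ee}. They define $\nu^+P$ as the maximum of
$\|\Gamma\varphi\|^2$ over canonical factors of solutions of the equation of the
class. They define $\nu P$ as a similar maximum over solutions of an auxiliary
equation. For $A\xi$ this equation is
\begin{equation}\label{eig}
\Gamma\varphi=\alpha\bar\varphi,\qquad\|\varphi\|^2=P;
\end{equation}
for $A_N\xi$ the coordinates of $\Gamma\varphi$ may also be taken in reverse order.

By Theorem \ref{main}, every density competing in the definition of $\nu^+$ is
least favorable. So $\nu^+P=\max_\D\Delta$ whenever $\nu^+$ is defined. Moreover,
$\Delta(|\Phi|^2)\ge\|\Gamma\varphi\|^2$ for every $\Phi\in H^2$, by \eqref{pyth}.
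Both alternatives follow, without any use of \eqref{eig}.

\begin{cor}[LM, Theorems 5.1--8.2]\label{LM}
Consider any of the four classes and either of the functionals $A\xi$, $A_N\xi$.
If a solution $\varphi^0$ of the auxiliary equation defines a density
$|\sum_k\varphi^0(k)z^k|^2$ of the class and $\|\Gamma\varphi^0\|^2=\nu P=\nu^+P$,
then this density is least favorable. If $\nu<\nu^+$, then a regular solution of
the equation of the class is least favorable.
\end{cor}

In the first alternative, too, \eqref{char} gives the minimax-robust
characteristic. Indeed, take a saddle point $(h^0,f^0)$ from Theorem \ref{main}.
Any regular least favorable $f$ satisfies $\Delta(h^0;f)\le\Delta(f^0)=\Delta(f)$,
so $h_f=h^0$ by the uniqueness in Theorem \ref{known}.

\begin{rem}\label{order}\rm
Under a regular least favorable density the increments form a one-sided moving
average, by Remark \ref{wold}. For $A_N\xi$, LM add that in the first alternative
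it has order $N$ (for $\D_M$, that it is an autoregressive moving average of order
$(M,N)$). This is true of the stationary sequence $\int e^{i\lambda m}dZ$, whose
density is $f^0=|\sum_{k\le N}\varphi^0(k)z^k|^2$. It is not true of
$\xi^{(n)}(m,\mu)$ itself, whose density $gf^0$ contains the factor
$\lambda^{-2n}$ and so is not rational in $z$.
\end{rem}

\section{Necessity of the equations. Existence of least favorable densities}

Nothing above depends on this section. Let $\D$ be one of the four classes. To
exclude degenerate cases, assume that $a\ne0$, that $\D$ contains a regular
density, that $\varepsilon>0$, and, for $\D_v^u$, that $\av v<P_0<\av u$. If the
last condition fails, the class has a largest element, which is least favorable.

We use three more classical facts. A nonzero function in $H^2$ has an integrable
logarithm of its modulus. An analytic function with positive real part in the disk
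is outer. (For both, see Duren (1970).) By the Szeg\H o--Kolmogorov theorem, past
polynomials are dense in $L_2(p)$ if the density $p$ is not regular (Rozanov
(1967)).

The last fact gives $\Delta(f)=0$ for nonregular $f$. For regular $f$ we have
$r\ne0$. Otherwise $B=G/\Phi_\mu$ would lie in $H^2_0$ by Lemma \ref{approx} with
$p=1$, which forces $b=0$ and $a=0$. So a least favorable density $f^0$ is regular,
and $q>0$ because $\bar r$ is a nonzero element of $H^2$.

\emph{Necessity.} Let $f^0$ be least favorable and let $f\in\D$. We vary $f^0$
along a segment, as in Verd\'u and Poor (1984). For $0<t<1$ the density
$f_t=(1-t)f^0+tf$ is regular and lies in $\D$, and $h_t=h_{f_t}$ belongs to
$L^-(f^0)$. By \eqref{pyth},
\[
\Delta(f^0)\ge\Delta(f_t)
=(1-t)\Big(\Delta(f^0)+\av{|h_t-h^0|^2gf^0}\Big)+t\,\Delta(h_t;f),
\]
so that
\[
\Delta(h_t;f)+\frac{1-t}{t}\av{|h_t-h^0|^2gf^0}\le\Delta(f^0).
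\]
Since $gf^0>0$, we get $h_t\to h^0$ almost everywhere along some sequence $t\to0$.
Fatou's lemma gives $\Delta(h^0;f)\le\Delta(f^0)$, which is \eqref{crit}.

For $\D_v^u$, and so for $\D_0$, condition \eqref{crit} and $q>0$ force
$\av{f^0}=P_0$. The sets $\{f^0<u\}$ and $\{f^0>v\}$ then have positive measure,
and
\[
0<\operatorname*{ess\,sup}_{\{f^0<u\}}q\le
\operatorname*{ess\,inf}_{\{f^0>v\}}q<\infty .
\]
If the middle inequality failed, moving a little mass from smaller to larger values
of $q$ would contradict \eqref{crit}. Any $c^{-2}$ between these two numbers gives
\eqref{eu}.

For $\D_\varepsilon$, condition \eqref{crit} with $f=\max\{f^0,v\}$ gives
$f^0\ge v$. The preceding argument, applied to the subclass
$\{f\ge v,\ \av f\le P_1\}$, gives \eqref{ee}.

For $\D_M$, let $s$ be a bounded real function with $\av{sf^0\cos m\lambda}=0$ for
$0\le m\le M$. Then $(1\pm ts)f^0\in\D_M$ for small $t$, and \eqref{crit} gives
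$\av{s|r|^2}=0$. A linear functional that vanishes on the common kernel of finitely
many others is a linear combination of them. This gives \eqref{eM}.

\emph{Existence.} By \eqref{split}, $\Gamma=\sum_kb(k)\Gamma_k$, where $\Gamma_k$
corresponds to $B=z^{-k}$, has finite rank and has norm at most $\sup|w|$. So
$\Gamma$ is compact. The set
\[
\{\Phi\in H^2:\ |\Phi|^2\le u,\ \av{\max\{v,|\Phi|^2\}}\le P_0\}
\]
is convex, bounded and, by Fatou's lemma, closed. It is therefore weakly compact,
and $\|\Gamma\varphi\|$ attains its maximum on it at some $\Phi_*$. The set
contains the canonical factor of every regular $f\in\D_v^u$. The density
$f^0=\max\{v,|\Phi_*|^2\}$ lies in $\D_v^u$, and monotonicity and \eqref{pyth} give
\[
\Delta(f^0)\ge\|\Gamma\varphi_*\|^2\ge\Delta(f),\qquad f\in\D_v^u .
\]
This covers $\D_0$, where the maximum is $P_0\|\Gamma\|^2$. It also covers
$\D_\varepsilon$, each of whose elements is dominated by an element of the subclass
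$\{f\ge v,\ \av f\le P_1\}$. Together with Theorem \ref{main}, this proves the
following statement.

\begin{thm}\label{exist}
Under the assumptions of this section, a density is least favorable in $\D$ if and
only if it is a regular solution of the corresponding equation
\eqref{e0}--\eqref{ee}. Such a density exists in $\D_0$, $\D_v^u$ and
$\D_\varepsilon$. The minimax error in $\D_0$ is $P_0\|D^\mu\mathbf AW^\mu\|^2$.
\end{thm}

The last formula is the analogue of the value of the game of Grenander (1957). For
$\D_0$ one can also decide between the two alternatives of LM, by an argument with
Schmidt pairs familiar from Adamjan, Arov and Krein (1968). The matrix of $\Gamma$
has entries $\sum_lb(j+k+l)w_l$, so it is symmetric. Let $\sigma=\|\Gamma\|$, let
$\Phi$ be the canonical factor of a least favorable density, and put
$\psi=\sigma^{-1}\overline{\Gamma\varphi}$. Since $\Gamma$ attains its norm at
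$\varphi$, we have $\Gamma^*\Gamma\varphi=\sigma^2\varphi$. Hence
\[
\Gamma\varphi=\sigma\bar\psi,\qquad\Gamma\psi=\sigma\bar\varphi .
\]
By \eqref{e0}, the function $\Psi=\sum_k\psi(k)z^k=\bar r/\sigma$ has modulus
$|\Phi|$. By Lemma \ref{approx} with $G=z\Psi$ and $p=1$, the quotient
$\theta=\Psi/\Phi$ lies in $H^2$, so $|\theta|\le1$ in the disk. If
$\theta\equiv-1$, then $\varphi$ solves \eqref{eig} with $\alpha=-\sigma$.
Otherwise $\Phi+\Psi=(1+\theta)\Phi$ is outer, and a positive multiple of
$\varphi+\psi$ solves \eqref{eig} with $\alpha=\sigma$. We obtain the following
corollary.

\begin{cor}
In $\D_0$, with canonical factors understood as outer functions, some least
favorable density has a canonical factor that solves \eqref{eig}. Thus $\nu=\nu^+$,
and the first alternative of Corollary \ref{LM} always holds.
\end{cor}

\begin{exm}\rm
The class $\D_M$ need not contain a least favorable density. Take $M=1$,
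$\rho_0=2$, $\rho_1=-1$. Since $w_0\ne0$, we can choose $b(0)$ and $b(1)$, with
$b(k)=0$ for $k>1$, so that $Bw=1+z^{-1}+G_0$ with $G_0\in H^2_0$. The
characteristic $h^*=G_0/w$ satisfies $\Delta(h^*;f)=\av{|1+z|^2f}=2$ for all
$f\in\D_M$, and it belongs to $H_{\D_M}$ by Lemma \ref{approx}. For $1/2<t<1$ the
densities
\[
f_t=2-\frac1t+\frac{1-t^2}{t\,|1+tz|^2}
\]
lie in $\D_M$. Comparison with the constant density $2-1/t$ gives
$\Delta(f_t)\ge2(2-1/t)$, so $\sup_{\D_M}\Delta=2$. A density attaining this value
would be regular with $h_f=h^*$, and then $(1+z^{-1})\Phi=r$. Comparing positive
powers of $z$ gives $\varphi(k)+\varphi(k+1)=0$ for $k\ge1$. Since
$\varphi\in\ell_2$, the factor $\Phi$ would be constant, contrary to $\rho_1=-1$.
\end{exm}

\section{Conclusions}

For a known density, the optimal estimate and its error can be read off from
identity \eqref{pyth}. Under any other density $f$, the error of that estimate is
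the linear expression $\av{qf}$. In the four classes of Luz and Moklyachuk, the
equation for the least favorable density says that $f^0$ maximizes this
expression. By Lemma \ref{approx}, finiteness of the error already makes the
estimate admissible, and the minimax theorem follows. Compactness is needed only
for the further question of existence, which has a positive answer in $\D_0$,
$\D_v^u$ and $\D_\varepsilon$ and can have a negative answer in $\D_M$.

\begin{thebibliography}{99}

\bibitem{AAK}
Adamjan, V.M., Arov, D.Z., Krein, M.G., 1968. Infinite Hankel matrices and
generalized Carath\'eodory--Fej\'er and Riesz problems. Functional Analysis and
Its Applications 2, 1--18.

\bibitem{BS}
Bode, H.W., Shannon, C.E., 1950. A simplified derivation of linear least square
smoothing and prediction theory. Proceedings of the IRE 38, 417--425.

\bibitem{Duren}
Duren, P.L., 1970. Theory of $H^p$ spaces. Academic Press, New York.

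\bibitem{Franke}
Franke, J., 1985. Minimax-robust prediction of discrete time series. Z.
Wahrscheinlichkeitstheor. Verw. Gebiete 68, 337--364.

\bibitem{FP}
Franke, J., Poor, H.V., 1984. Minimax-robust filtering and finite-length robust
predictors. In: Robust and Nonlinear Time Series Analysis. Lecture Notes in
Statistics 26, Springer, 87--126.

\bibitem{Grenander}
Grenander, U., 1957. A prediction problem in game theory. Arkiv f\"or Matematik 3,
371--379.

\bibitem{Hosoya}
Hosoya, Y., 1978. Robust linear extrapolations of second-order stationary
processes. Annals of Probability 6(4), 574--584.

\bibitem{Huber}
Huber, P.J., 1964. Robust estimation of a location parameter. Annals of
Mathematical Statistics 35, 73--101.

\bibitem{KP}
Kassam, S.A., Poor, H.V., 1985. Robust techniques for signal processing: A survey.
Proceedings of the IEEE 73, 433--481.

\bibitem{Kolmogorov}
Kolmogorov, A.N., 1992. Selected works. Vol. II: Probability theory and
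mathematical statistics. Kluwer, Dordrecht.

\bibitem{LM13}
Luz, M., Moklyachuk, M., 2013. Robust extrapolation problem for stochastic
sequences with stationary increments. Contemporary Mathematics and Statistics
1(3), 123--150. arXiv:2510.16900.

\bibitem{LM20}
Luz, M., Moklyachuk, M., 2020. Minimax-robust forecasting of sequences with
periodically stationary long memory multiple seasonal increments.
arXiv:2007.11581.

\bibitem{MM26}
Masyutka, O., Moklyachuk, M., 2026. Minimax approach to the estimation problem for
homogeneous random fields. arXiv:2606.30621.

\bibitem{M15}
Moklyachuk, M., 2015. Minimax-robust estimation problems for stationary stochastic
sequences. Statistics, Optimization and Information Computing 3(4).
arXiv:2406.17917.

\bibitem{Rozanov}
Rozanov, Yu.A., 1967. Stationary random processes. Holden-Day, San Francisco.

\bibitem{VaP}
Vastola, K.S., Poor, H.V., 1984. Robust Wiener--Kolmogorov theory. IEEE
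Transactions on Information Theory 30, 316--327.

\bibitem{VeP}
Verd\'u, S., Poor, H.V., 1984. On minimax robustness: A general approach and
applications. IEEE Transactions on Information Theory 30, 328--340.

\bibitem{Whittle}
Whittle, P., 1963. Prediction and regulation by linear least-square methods.
English Universities Press, London.

\bibitem{Wiener}
Wiener, N., 1966. Extrapolation, interpolation and smoothing of stationary time
series. M.I.T. Press, Cambridge, Mass.

\bibitem{Y55}
Yaglom, A.M., 1955. Correlation theory of processes with random stationary $n$th
increments. Mat. Sbornik 37(1), 141--196.

\bibitem{Y87}
Yaglom, A.M., 1987. Correlation theory of stationary and related random functions.
Vols. 1, 2. Springer, New York.

\end{thebibliography}
\end{document}
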